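\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\move}[1]{\xrightarrow{#1}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\false}{\mathit{ff}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\form}[1]{\langle #1\rangle}

\title{A Short Proof of the Equivalence of LIO\\
and Almost Linear B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Babiak, \v{R}eh\'ak, and Strej\v{c}ek proved that the fragment \emph{LIO}
  of linear temporal logic and \emph{almost linear B\"uchi automata} (ALBA)
  define the same languages, with effective translations both ways. We give
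  a short, self-contained proof of their theorem. The hard direction, from
  formulae to automata, rests on one observation: substituting $\F\alpha$,
  with $\alpha$ propositional, for an atomic proposition costs an automaton
  one bit of memory, and this bit changes at most once. No case analysis of
  nested modalities is needed. A LIO formula of length $n$ yields an ALBA
  with at most $(n+2)2^n+1$ states, and exponential growth is unavoidable.
\end{abstract}


\section{Introduction}

An automata-based model checker turns the negation of an LTL specification
into a B\"uchi automaton and searches for an accepting cycle in the product
of this automaton with the system. The search can profit from restrictions on
the cycles of the automaton, so it is useful to know which formulae admit
automata of a given shape. Babiak, \v{R}eh\'ak, and Strej\v{c}ek~\cite{BRS09}
answered this question for \emph{almost linear B\"uchi automata} (ALBA).
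Outside the terminal components of such an automaton every cycle is a loop,
and a terminal component only checks which letters occur and which occur
infinitely often. Their theorem says that ALBA and the LTL fragment
\emph{LIO} can be effectively translated into each other.

The difficulty is that LIO allows any nesting of the modalities $\F$ and
$\G$. The translation in~\cite{BRS09} unfolds a formula from the outside. It
distinguishes twenty cases, fourteen of them according to what stands under a
$\G$. A weighted size of formulae and a lexicographic order on sets of
formulae are then used to show that the unfolding terminates and creates no
unwanted cycles.

We work from the inside instead. Once $\G$ is written as $\neg\F\neg$, an
innermost $\F$-subformula has the form $\F\alpha$ with $\alpha$
propositional. We replace it by a fresh atomic proposition, translate the
shorter formula, and let the automaton guess the value of the new proposition
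in one extra bit. As $\F\alpha$ can never turn from false to true, the bit
creates no cycles other than loops. This step does not depend on the context
of $\F\alpha$, so it replaces all the cases for $\F$ and $\G$, and the
induction just counts occurrences of $\F$. The rest of the translation
consists of textbook operations on automata.

A single exponential bound on the number of states comes with the proof. The
bound given in~\cite{BRS09} is triple exponential, and its authors conjecture
that their construction is in fact single exponential. We obtain the
conjectured order of growth by a different construction; we do not analyse
theirs.

\paragraph{Related work}
The equivalence theorem is due to~\cite{BRS09} and also appears, together
with experiments, in the journal version~\cite{BRS12}. Our comparisons refer
to~\cite{BRS09}. We have not checked the details of~\cite{BRS12}, and so we
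claim no priority for the size bound. From~\cite{BRS09} we keep the easy
translation of automata into formulae, the cyclic form of terminal
components, and the idea of representing such a component by one labelled
state.

Representing a temporal subformula by a bit, constrained by a local rule and
a fairness condition, is the standard device of symbolic tableaux and
\emph{temporal testers}~\cite{CGH97,KPR98,PZ08}. Our
Lemma~\ref{lem:subst} is a composition with the tester for $\F$, and the
uniqueness argument in its proof is the one-bit case of a folklore property
of tableaux; see~\cite[Proposition~2.7]{PW13}. Monotonicity of
$\F$-formulae along a word underlies the small model theorem of Sistla and
Clarke~\cite{SC85}. Alur and La~Torre~\cite{AL04} build partially ordered
automata compositionally for other fragments of LTL. Our contribution is to
observe that composition with the tester preserves the shape required of an
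ALBA, and that this suffices for the theorem. The proofs below use none of
the cited results.

\medskip
Sections~\ref{sec:LTL} and~\ref{sec:BA} fix the notation for formulae and
automata. Section~\ref{sec:toLIO} treats the direction
ALBA~$\rightarrow$~LIO and Section~\ref{sec:toALBA} the direction
LIO~$\rightarrow$~ALBA. Section~\ref{sec:concl} concludes.


\section{Linear temporal logic (LTL)}\label{sec:LTL}

Formulae of LTL are built from $\true$ and atomic propositions by the
connectives $\neg,\vee,\wedge$ and the modalities $\X$, $\mathsf{U}$, $\F$,
$\G$. We write $\false$ for $\neg\true$. An \emph{alphabet} is a set
$\Sigma=2^{\AP}$, where $\AP$ is a finite set of atomic propositions. For a
word $u=u(0)u(1)\ldots\in\Sigma^\omega$, let $u_i$ be the suffix
$u(i)u(i+1)\ldots$. The constant $\true$ and the connectives have their usual
meaning, and
\[
\begin{array}{lcl}
  u\models a & \text{iff} & a\in u(0),\\
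  u\models\X\varphi & \text{iff} & u_1\models\varphi,\\
  u\models\varphi_1\U\varphi_2 & \text{iff} &
    \text{for some $i\ge0$, $u_i\models\varphi_2$ and
    $u_j\models\varphi_1$ for all $j<i$},\\
  u\models\F\varphi & \text{iff} & u_i\models\varphi\text{ for some }i\ge0,\\
  u\models\G\varphi & \text{iff} & u_i\models\varphi\text{ for all }i\ge0.
\end{array}
\]
We put $L^\Sigma(\varphi)=\{u\in\Sigma^\omega\mid u\models\varphi\}$. A
formula is \emph{over} $\AP$ if all its atomic propositions lie in $\AP$.
This is no restriction when we study $L^\Sigma(\varphi)$, as other
propositions can be replaced by $\false$.

The \emph{size} $|\varphi|\ge1$ is the number of occurrences of $\true$,
atomic propositions, and modalities in $\varphi$. It is at most the length of
$\varphi$. By $\varphi[p:=\psi]$ we mean $\varphi$ with every occurrence of
the proposition $p$ replaced by $\psi$.

The formulae without modalities form the fragment $\LTL()$, and $\alpha,\beta$
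always denote such formulae. Their truth depends on the first letter only, so
we write $e\models\alpha$ for letters $e$. For $B\subseteq\Sigma$, let
$\form{B}$ be an $\LTL()$ formula, say in disjunctive normal form, satisfied
by exactly the letters of $B$.

\subsection{The LIO fragment}

Let $\LTL(\F,\G)$ consist of the formulae with no modalities other than $\F$
and $\G$. The formulae of \emph{LIO}~\cite{BRS09} are generated by the
grammar
\[
  \varphi~::=~\psi~\mid~\varphi\vee\varphi~\mid~\varphi\wedge\varphi~\mid~
  \X\varphi~\mid~\alpha\U\varphi
  \qquad\bigl(\psi\in\LTL(\F,\G),\ \alpha\in\LTL()\bigr).
\]
In particular, $\X$ and $\mathsf{U}$ never occur under $\neg$, $\F$, or $\G$.


\section{B\"uchi automata (BA)}\label{sec:BA}

A \emph{B\"uchi automaton} $A=(\Sigma,Q,q_0,\delta,F)$ has a finite set of
states $Q$, an initial state $q_0$, a transition function
$\delta:Q\times\Sigma\to2^Q$, and a set $F\subseteq Q$ of accepting states.
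We write $q\move{e}r$ for $r\in\delta(q,e)$ and call this transition a
\emph{loop} if $q=r$. In constructions, $q\move{\alpha}r$ stands for the
transitions $q\move{e}r$ with $e\models\alpha$.

A \emph{run} over $u$ is an infinite path
$r_0\move{u(0)}r_1\move{u(1)}\cdots$ from the initial state. It is
\emph{accepting} if it visits $F$ infinitely often. The words with an
accepting run form the language $L(A)$. The automaton obtained by making $q$
the initial state is denoted $A_q$.

A \emph{(strongly connected) component} is a maximal set of mutually
reachable states, where each state counts as reachable from itself. A
component is \emph{terminal} if no transition leaves it.

\subsection{Almost linear B\"uchi automata (ALBA)}

\begin{definition}[\cite{BRS09}]
  A B\"uchi automaton $A$ over $\Sigma=2^{\AP}$ is \emph{almost linear} if
  its non-terminal components are singletons and each terminal component $S$
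  has a formula
  \begin{equation}\label{eq:rho}
    \rho=\G\alpha_0\wedge\bigwedge_{1\le j\le k}\G\F\alpha_j
    \qquad\bigl(k\ge0,\ \alpha_0,\ldots,\alpha_k\in\LTL()\bigr)
  \end{equation}
  with $L(A_q)=L^\Sigma(\rho)$ for all $q\in S$.
\end{definition}


\section{Translation ALBA~$\rightarrow$~LIO}\label{sec:toLIO}

This direction follows~\cite{BRS09}. We add a way to compute the formulae of
the terminal components, in case they are not supplied with the automaton.

\begin{theorem}\label{thm:toLIO}
  For every ALBA $A=(\Sigma,Q,q_0,\delta,F)$ one can construct a LIO formula
  $\varphi$ with $L^\Sigma(\varphi)=L(A)$.
\end{theorem}

\begin{proof}
  We construct a LIO formula $\varphi_q$ defining $L(A_q)$, by induction on
  the number of states reachable from $q$. Then $\varphi=\varphi_{q_0}$.
  \begin{itemize}
  \item Let $q$ lie in a terminal component. Then $L=L(A_q)$ is defined by
    some $\rho$ as in~\eqref{eq:rho}, which is a LIO formula. To find such a
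    formula, use emptiness tests to compute the set $B_0$ of first letters of
    words of $L$ and the family
    $\mathcal{B}=\{B\subseteq\Sigma\mid L\cap B^\omega=\emptyset\}$. Put
    \[
      \varphi_q=\G\form{B_0}\wedge\bigwedge_{B\in\mathcal{B}}\G\F\neg\form{B}.
    \]
    Every word of $L$ satisfies $\varphi_q$, because $L=L^\Sigma(\rho)$ is
    closed under taking suffixes. Conversely, $\varphi_q$ implies $\rho$: the
    letters of $B_0$ satisfy $\alpha_0$, and for $1\le j\le k$ the set of
    letters violating $\alpha_j$ belongs to $\mathcal{B}$.
  \item Otherwise $\{q\}$ is a component. No successor $r\ne q$ of $q$ can
    reach $q$, so $\varphi_r$ is already defined. Let
    $\beta_r=\form{\{e\mid q\move{e}r\}}$ for $r\in Q$, and let
    \[
      \theta=\beta_q\U\bigvee_{r}(\beta_r\wedge\X\varphi_r),
    \]
    where the disjunction ranges over the successors $r\neq q$ of $q$. This
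    formula describes the words with an accepting run that leaves $q$. A run
    that stays in $q$ exists iff $\G\beta_q$ holds, and it is accepting iff
    $q\in F$. So we put $\varphi_q=\theta\vee\G\beta_q$ if $q\in F$, and
    $\varphi_q=\theta$ otherwise.\qedhere
  \end{itemize}
\end{proof}


\section{Translation LIO~$\rightarrow$~ALBA}\label{sec:toALBA}

We build the terminal components only in the last step. Until then we work
with a variant of the concise form of ALBA used in~\cite{BRS09}. Each state
carries a list of conditions that must hold infinitely often if a run stays
there forever.

\begin{definition}
  A \emph{skeleton} is a tuple $K=(\Sigma,Q,I,\delta,\Phi)$, where
  \begin{itemize}
  \item $\Sigma,Q,\delta$ are as in a B\"uchi automaton and every component
    is a singleton,
  \item $I\subseteq Q$ is a set of initial states, and
  \item $\Phi$ assigns to each state a finite set of $\LTL()$ formulae.
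  \end{itemize}
  Runs start in $I$. A run never returns to a state it has left, so it
  eventually stays in one state $q$, its \emph{limit}. A run over $u$ with
  limit $q$ is \emph{accepting} if $u\models\G\F\beta$ for all
  $\beta\in\Phi(q)$.
\end{definition}

We call $K$ a skeleton \emph{for} $\varphi$ if the words with an accepting
run are exactly those of $L^\Sigma(\varphi)$. To keep track of sizes, we call
$K$ \emph{$n$-bounded} if $|Q|\le2^n$ and $|\Phi(q)|\le n$ for all $q\in Q$.

Formulae without $\F$ and $\G$ need only the usual constructions.

\begin{lemma}\label{lem:flat}
  For every LIO formula $\varphi$ over $\AP$ that contains neither $\F$ nor
  $\G$, one can construct a $|\varphi|$-bounded skeleton with alphabet
  $2^{\AP}$.
\end{lemma}

\begin{proof}
  We use induction along the grammar of LIO.
  \begin{itemize}
  \item \fbox{$\alpha$}~ Take two states $s,s'$, with $s$ initial,
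    transitions $s\move{\alpha}s'\move{\true}s'$, and
    $\Phi(s)=\Phi(s')=\emptyset$.
  \item \fbox{$\varphi_1\vee\varphi_2$}~ Take the disjoint union of the two
    skeletons.
  \item \fbox{$\varphi_1\wedge\varphi_2$}~ Take their synchronous product,
    with initial states $I_1\times I_2$ and
    $\Phi(q_1,q_2)=\Phi_1(q_1)\cup\Phi_2(q_2)$. Both coordinates are constant
    on any cycle, and the limit of a pair of runs is the pair of their
    limits.
  \item \fbox{$\X\varphi_1$}~ Add a state $s$ with $\Phi(s)=\emptyset$ and
    transitions $s\move{\true}q$ for $q\in I_1$. Make $s$ the only initial
    state.
  \item \fbox{$\alpha\U\varphi_1$}~ Add a state $s$ with
    $\Phi(s)=\{\false\}$, so that no accepting run stays in $s$. Put
    $I=I_1\cup\{s\}$ and add transitions $s\move{\alpha}q$ for $q\in I$.
  \end{itemize}
  The last two cases are correct because a finite prefix does not affect
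  $\G\F\beta$. The size bound holds because $2^l+2^m\le2^l\cdot2^m=2^{l+m}$
  and $2^l+1\le2^{l+1}$ for $l,m\ge1$.
\end{proof}

The next lemma deals with all occurrences of $\F$ and $\G$. It makes no
assumption on where $p$ occurs in $\varphi$.

\begin{lemma}\label{lem:subst}
  Let $p\notin\AP$, let $\varphi$ be an LTL formula over $\AP\cup\{p\}$, and
  let $\alpha\in\LTL()$ be over $\AP$. From an $n$-bounded skeleton $K$ for
  $\varphi$ with alphabet $2^{\AP\cup\{p\}}$ one can construct an
  $(n+1)$-bounded skeleton $K'$ for $\varphi[p:=\F\alpha]$ with alphabet
  $2^{\AP}$.
\end{lemma}

\begin{proof}
  For a letter $e\subseteq\AP$ put $e^0=e$ and $e^1=e\cup\{p\}$. For
  $\beta\in\LTL()$ put $\beta^0=\beta[p:=\false]$ and
  $\beta^1=\beta[p:=\true]$. Thus $e\models\beta^x$ iff $e^x\models\beta$.

  Let $K$ have states $Q$, initial states $I$, and labelling $\Phi$. We give
  $K'$ the states $Q\times\{0,1\}$, the initial states $I\times\{0,1\}$, the
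  transitions
  \[
    (q,x)\move{e}(r,y)\quad\text{iff}\quad
    q\move{e^x}r~\text{ and }~
    \bigl(x=1\iff e\models\alpha\text{ or }y=1\bigr),
  \]
  and the labelling
  \[
    \Phi'(q,0)=\{\beta^0\mid\beta\in\Phi(q)\},\qquad
    \Phi'(q,1)=\{\beta^1\mid\beta\in\Phi(q)\}\cup\{\alpha\}.
  \]
  Every transition has $x\ge y$, so the bit is constant on any cycle. So is
  the first coordinate, as $K$ is a skeleton. Hence $K'$ is a skeleton, and
  it is clearly $(n+1)$-bounded.

  Fix a word $u\in(2^{\AP})^\omega$. Let $t_i=1$ if $u_i\models\F\alpha$, and
  $t_i=0$ otherwise. We claim that $(t_i)_{i\ge0}$ is the only sequence of
  bits $(x_i)_{i\ge0}$ such that
  \begin{itemize}
  \item[(a)] for every $i$, we have $x_i=1$ iff $u(i)\models\alpha$ or
    $x_{i+1}=1$;
  \item[(b)] if $x_i=1$ for all large $i$, then $u\models\G\F\alpha$.
  \end{itemize}
  The sequence $(t_i)$ has both properties by the semantics of $\F$. Let
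  $(x_i)$ have them too. If $t_i=1$, then $u(j)\models\alpha$ for some
  $j\ge i$, and (a) gives $x_i\ge x_j=1$. If $t_i=0$, then no letter from
  position $i$ on satisfies $\alpha$. So $x_i=x_{i+1}=\cdots$ by~(a), and
  this common value is $0$ by~(b). The claim follows.

  By construction, $(r_0,x_0)(r_1,x_1)\ldots$ is a run of $K'$ over $u$ iff
  (a) holds and $r_0r_1\ldots$ is a run of $K$ over
  $u(0)^{x_0}u(1)^{x_1}\ldots$. Let $(q,x)$ be the limit of such a run. For
  all large $i$ we have $x_i=x$, and then $u(i)\models\beta^x$ iff
  $u(i)^{x_i}\models\beta$. Hence the run of $K'$ is accepting iff (b) holds
  and the run of $K$ is accepting.

  By the claim, $K'$ therefore accepts $u$ iff $K$ accepts
  $v=u(0)^{t_0}u(1)^{t_1}\ldots$, that is, iff $v\models\varphi$. The word
  $v$ is $u$ with $p$ added at exactly the positions where $\F\alpha$ holds.
  So $v\models\varphi$ iff $u\models\varphi[p:=\F\alpha]$.
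\end{proof}

It remains to expand the labels into terminal components.

\begin{lemma}\label{lem:expand}
  From an $n$-bounded skeleton $K=(\Sigma,Q,I,\delta,\Phi)$ one can construct
  an ALBA that accepts the same words and has at most $(n+2)2^n+1$ states.
\end{lemma}

\begin{proof}
  Keep the states and transitions of $K$. Add a new initial state $s$, with
  $s\move{e}r$ whenever $q\move{e}r$ in $K$ for some $q\in I$. None of these
  states is accepting.

  For $q\in Q$, let $\alpha_0=\form{\{e\mid q\move{e}q\}}$, let
  $\Phi(q)=\{\alpha_1,\ldots,\alpha_k\}$, and let $\rho_q$ be the
  formula~\eqref{eq:rho}. It is satisfiable iff each $\alpha_0\wedge\alpha_j$,
  $0\le j\le k$, is satisfied by some letter. If it is, add a set
  $C_q=\{c_0,\ldots,c_k\}$ of new states, of which only $c_0$ is accepting,
  and the transitions
  \[
    q\move{\alpha_0}c_0,\qquad
    c_j\move{\alpha_0\wedge\alpha_j}c_{(j+1)\bmod(k+1)},\qquad
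    c_j\move{\alpha_0\wedge\neg\alpha_j}c_j\qquad(0\le j\le k).
  \]
  Then $C_q$ is a terminal component. No letter satisfies
  $\alpha_0\wedge\neg\alpha_0$, so a run in $C_q$ is accepting iff it goes
  round the whole cycle infinitely often. Hence every state of $C_q$ accepts
  exactly $L^\Sigma(\rho_q)$. All other components are non-accepting
  singletons, and those that are terminal accept
  $\emptyset=L^\Sigma(\G\false)$. The automaton is therefore an ALBA. It has
  at most $1+2^n+(n+1)2^n$ states.

  An accepting run of this ALBA over $u$ enters some $C_q$ from $q$, on a
  letter $u(i)$ with $i\ge1$. As $\alpha_0\wedge\X\rho_q$ is equivalent to
  $\rho_q$, such a run exists iff, for some $q\in Q$ and $i\ge1$, the
  skeleton has a path from $I$ to $q$ labelled $u(0)\ldots u(i-1)$ and
  $u_i\models\rho_q$. This says precisely that $K$ has an accepting run over
  $u$, namely one that stays in $q$ from position $i$ on.
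\end{proof}

\begin{theorem}\label{thm:toALBA}
  For every LIO formula $\varphi$ over $\AP$ one can construct an ALBA $A$
  over $\Sigma=2^{\AP}$ such that $L(A)=L^\Sigma(\varphi)$ and $A$ has at
  most $(n+2)2^n+1$ states, where $n=|\varphi|$.
\end{theorem}

\begin{proof}
  Replace every $\G$ by $\neg\F\neg$. The result is an equivalent LIO formula
  of the same size, so we may assume that $\varphi$ contains no $\G$. By
  Lemma~\ref{lem:expand}, it suffices to construct a $|\varphi|$-bounded
  skeleton for $\varphi$. We do so by induction on the number of occurrences
  of $\F$, for all $\AP$ at once.

  If there is no occurrence, Lemma~\ref{lem:flat} applies. Otherwise take an
  innermost one. As $\X$ and $\mathsf{U}$ do not occur under $\F$, it has the
  form $\F\alpha$ with $\alpha\in\LTL()$. Replacing it by a proposition
  $p\notin\AP$ gives a LIO formula $\varphi'$ with fewer occurrences of $\F$,
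  with $|\varphi'|\le|\varphi|-1$, and with
  $\varphi=\varphi'[p:=\F\alpha]$. Apply the induction hypothesis to
  $\varphi'$ and then Lemma~\ref{lem:subst}.
\end{proof}

Exponential growth cannot be avoided, even with unrestricted B\"uchi
automata, by a standard argument. Let $\AP=\{a_1,\ldots,a_m\}$ and consider
an automaton for $\F a_1\wedge\cdots\wedge\F a_m$, a formula of size $2m$.
For each letter $e$, fix an accepting run over
$e\,(\AP\setminus e)\,\emptyset^\omega$ and let $s_e$ be its state after the
first letter. If $s_e=s_f$, the automaton also accepts
$e\,(\AP\setminus f)\,\emptyset^\omega$, so $f\subseteq e$. By symmetry
$e=f$. Hence there are at least $2^m$ states.

The proof of Theorem~\ref{thm:toALBA} also works unchanged if the rule
$\alpha\U\varphi$ of LIO is relaxed to $\psi\U\varphi$ with
$\psi\in\LTL(\F,\G)$. Indeed, $\X$ and $\mathsf{U}$ still do not occur under
$\F$, replacing $\F\alpha$ by $p$ stays within the larger fragment, and its
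formulae without $\F$ and $\G$ are those of Lemma~\ref{lem:flat}. By
Theorem~\ref{thm:toLIO}, the larger fragment is no more expressive than LIO.


\section{Conclusion}\label{sec:concl}

Theorems~\ref{thm:toLIO} and~\ref{thm:toALBA} together give the theorem
of~\cite{BRS09}: LIO and ALBA are expressively equivalent, and both
translations are effective. Arbitrary nesting of $\F$ and $\G$ is handled by
one substitution lemma, which leads to a single exponential bound on the
number of states. Our construction guesses the value of every
$\F$-subformula, whether or not that value is needed, and we have not compared
its output with that of~\cite{BRS09,BRS12} on practical specifications.


\end{document}
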